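\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\nmse}{\mathit{NMSE}}
\newcommand{\vnmse}{\mathit{vNMSE}}

\title{DUET: Unbiased Compression Near the Shannon Limit\\ with Two Reads per Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Distributed Mean Estimation (DME), a server averages $n$ vectors, each compressed to $b$ bits per coordinate. Scalar quantization lets the server decode by table lookups, but its normalized error is a constant factor above $1/(n(4^b-1))$, the limit for averaging independent unbiased estimates. For fixed $b$ and power-of-two dimension $d\ge\poly(1/\eps)$, we give an exactly unbiased algorithm that is within a factor $1+\eps$ of this limit on every input. Its server reads two words of $O(\log(1/\eps))$ bits per rotated coordinate, and each client encodes with $O(d\log d+d\cdot\poly(1/\eps))$ arithmetic operations. The number of bits read is optimal up to a constant factor. The main ingredient is a new sparse-graph code with a provably efficient encoder, which also applies to finite-alphabet memoryless sources. The constants are large and the results are asymptotic.
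\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning~\cite{mcmahan}, many clients repeatedly send model updates to a server that averages them. The updates are compressed to save bandwidth. The server must then decompress one update per client in every round, so decoding cost matters along with accuracy.

The \emph{Distributed Mean Estimation (DME)} problem~\cite{suresh} models one round. Each of $n$ clients holds a vector in $\mathbb R^d$ and may send $b$ bits per coordinate, and the server estimates the mean. In high dimension, an unbiased estimate of one vector has worst-case normalized error at least $1/(4^b-1)$~\cite{safaryan}. We call this value the Shannon limit. Averaging $n$ independent unbiased estimates divides the error by $n$.

The fast DME algorithms rotate the vectors at random and quantize each coordinate separately. EDEN~\cite{eden} uses a different rotation for each client, so its server inverts $n$ rotations. QUIC-FL~\cite{quic} uses a common rotation. Its server obtains each rotated coordinate from a table, indexed by $b$ message bits and $\ell$ shared random bits, adds up the results, and inverts one rotation. The lookups take constant time and can all run in parallel. The drawback is accuracy. At $b=1$, the best unbiased scalar quantizer of a normal variable has error about $1.607$~\cite{jiang}, while the Shannon limit is $1/3$.

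Codes that approach the limit face a conflict between the encoder and the decoder. Let $\eps$ be the relative gap to the limit. The classical guarantees for block and trellis codes~\cite{vo} need blocks or windows of length polynomial in $1/\eps$, and encoding is exponential in that length. Polar codes~\cite{ku} encode efficiently, but their decoder transforms a whole block of length $\poly(1/\eps)$. Sparse-graph codes can decode a symbol of a discrete source from $O(\log(1/\eps))$ bits~\cite{mcw14,mcw15}. However, outside erasure-type problems, their known guarantees assume exhaustive search, and their efficient encoders are supported by simulations and non-rigorous arguments~\cite{wmm,amv}.

In this work, we present DUET, a DME algorithm that resolves this conflict (Theorem~\ref{thm:main} and Table~\ref{tbl}). For fixed $b$ and power-of-two $d\ge\poly(1/\eps)$, it is exactly unbiased and within a factor $1+\eps$ of the Shannon limit. Apart from a sparse correction, its server estimates the $i$'th rotated coordinate by
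\begin{equation}\label{eq:lookup}
R\big(H_i\oplus f_i(V_{u(i)})\oplus g_i(V_{u'(i)})\big).
\end{equation}
Here $R,f_i,g_i$ are tables, $H_i$ holds shared random bits, and $V_{u(i)},V_{u'(i)}$ are two message words of $O(\log(1/\eps))$ bits at fixed locations. After rotating and sorting its vector, a client spends $\poly(1/\eps)$ time per coordinate.

To our knowledge, this is the first code for the Gaussian source, or for general finite-alphabet sources (Corollary~\ref{cor:dms}), that provably combines $O(\log(1/\eps))$ bits read per symbol with encoding time polynomial in $1/\eps$. We also show that reading $\Omega(\log(1/\eps))$ bits is necessary, even adaptively. If the message consists of disjoint words and each coordinate reads only one, at a fixed location, then words of $\Omega(1/\eps)$ bits are necessary (Theorem~\ref{thm:lower}). The second read thus gives an exponential saving. Our polynomials have large degrees that depend on $b$, and we make no claim about practical performance.

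\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Algorithm}&\textbf{Encoding}&\textbf{Decoding}&$n\cdot\nmse$ \textbf{at} $b=1$\\\hline
QUIC-FL design, best scalar quantizer~\cite{quic,jiang}&$O(d\log d)$&$O(nd+d\log d)$&$\approx1.607$\\\hline
EDEN~\cite{eden}&$O(d\log d)$&$O(nd\log d)$&$\pi/2-1\approx0.571$\\\hline
\textbf{DUET (new)}&$O(d\log d+d\poly(1/\eps))$&$O(nd+d\log d)$&$(1+\eps)/3$\\\hline
\end{tabular}}
\caption{Unbiased DME in high dimension. The first two errors are for normally distributed rotated coordinates. The first row omits the extra bandwidth that QUIC-FL spends on sending outliers exactly, and the resulting reduction in error.}
\label{tbl}
\end{table}

\section{Preliminaries}

\paragraph{Notation.} Elements of $\cH=\{0,1\}^\ell$ are called \emph{labels}, and $\oplus$ is bitwise XOR. Densities on $\cH^s$ are relative to the uniform distribution, and $\int$ denotes the uniform average. We write $\TV$ for total variation distance and $\KL$ for relative entropy. Information is measured in nats.

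\paragraph{Problems and metrics.} For an estimate $\widehat x$ of a nonzero $x\in\mathbb R^d$, and an estimate $\widehat x_{\rm avg}$ of the mean of nonzero $x_1,\dots,x_n$, let
\[
\vnmse=\frac{\E\norm{\widehat x-x}^2}{\norm{x}^2},\qquad
\nmse=\frac{\E\norm{\widehat x_{\rm avg}-\frac1n\sum_cx_c}^2}{\frac1n\sum_c\norm{x_c}^2}.
\]
As in~\cite{quic}, each client sends its norm in addition to its $bd$ bits.

\paragraph{Randomness.} Following~\cite{quic}, \emph{global} randomness is known to everyone, \emph{client-specific} randomness to one client and the server, and \emph{private} randomness to one client.

\paragraph{Computation.} We charge unit time for real arithmetic, for evaluating elementary functions and the normal distribution function and its inverse, for drawing a random number, and for operations on $O(\log d)$-bit strings.

\section{The DUET Algorithm}

Section~\ref{sec:goals} explains the approach. Section~\ref{sec:sampling} constructs the code, and Section~\ref{sec:debias} removes its bias. Section~\ref{sec:all} gives the full algorithm and its guarantee, and Section~\ref{sec:lower} gives the lower bounds.

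\subsection{Design goals}\label{sec:goals}

Let $G\sim\cN(0,1)$ and $\rho^2=1-4^{-b}$, and given $G$ let $U\sim\cN(\rho G,1-\rho^2)$. Then $U/\rho$ is an unbiased estimate of $G$ with variance $1/(4^b-1)$, and the mutual information of $G$ and $U$ is $b$ bits. We therefore want the server to obtain a sample of $U$ for every coordinate, from a message whose length is close to the mutual information.

A single random word serving $k$ coordinates cannot do this efficiently. The information in $k$ samples fluctuates, and covering the fluctuations with probability $1-\eps$ wastes about $\sqrt{k\log(1/\eps)}$ bits. For $k=O(\log(1/\eps))$, this is a constant fraction of the word.

We reuse the surplus. A word fully serves $k$ \emph{core} coordinates, and its remaining bits partly serve a smaller number of \emph{helper} coordinates. The helpers then become core coordinates of other words, which finish the job. No coordinate has more than two words, however deep the recursion goes. The difficulty is that helpers inherit the fluctuations of the core, and these could accumulate. We prevent this by cutting the helpers into pieces of carefully chosen lengths and sending the pieces to different words.

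\subsection{Two-read sampling}\label{sec:sampling}

The encoder holds densities $p_1,\dots,p_N$ on $\cH$. It shares independent uniform labels $H_1,\dots,H_N$ with the decoder.

\begin{theorem}\label{thm:sampler}
Fix $K\ge1$ and $I_0\in(0,1]$, and let $\ell$ be large enough. Let $p$ be a random density on $\cH$ whose table can be sampled in time $2^{O(\ell)}$. Suppose that, for a given $\beta$,
\[
\E\int p^2\le K,\qquad I_0\le I:=\E\int p\ln p\le\beta\ln2 .
\]
A randomized algorithm builds, in time $2^{O(\ell)}$, a code of block length $N=2^{O(\ell)}$ with the following properties.
\begin{enumerate}
\item The message has a fixed length of at most $(\beta+2^{-\ell})N$ bits. It consists of words $V_u$ of $O(\ell)$ bits each.
\item The decoder outputs $Y_i=H_i\oplus f_i(V_{u(i)})\oplus g_i(V_{u'(i)})$, where the tables $f_i,g_i$ and the locations $u(i),u'(i)$ are part of the code.
\item The encoder runs in time $2^{O(\ell)}$.
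\item If $p_1,\dots,p_N$ are i.i.d.\ copies of $p$, independent of the code, then
\[
\E\,\TV\Big(\operatorname{Law}(Y_1,\dots,Y_N\mid p_1,\dots,p_N,\text{code}),\ p_1\otimes\dots\otimes p_N\Big)\le2^{-\ell}.
\]
\end{enumerate}
The implied constants and the threshold for $\ell$ depend only on $K$ and $I_0$.
\end{theorem}

We describe the code here and analyze it in Appendix~\ref{app:sampler}. It uses two small constants $\eta,\kappa$ and a core size $k=\Theta(\ell)$, all powers of two.

\paragraph{Pieces.} Each word has $z=2\eta k$ helpers, numbered $1,\dots,z$. On each side of the midpoint of this list, rank the helpers by their distance from the midpoint. The helper of rank $1$ is a piece by itself. For $r=1,2,4,\dots,\eta k/2$, cut the helpers of ranks $r+1,\dots,2r$ into consecutive pieces of length
\begin{equation}\label{eq:piece}
\max\{1,\ \kappa r^2/k\}.
\end{equation}
Let $s_1,\dots,s_J$ be the piece lengths from left to right. The word's length is chosen so that its bits typically run out at the midpoint. Missing the midpoint by $r$ has probability $e^{-\Omega(r^2/k)}$, so~\eqref{eq:piece} allows a long piece only where this event is exponentially unlikely in the piece's length.

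\paragraph{The graph.} A \emph{type} is a finite string $\tau$ over $\{1,\dots,J\}$. Define
\[
s(\emptyset)=1,\quad\nu(\emptyset)=\nu_0=2^{8\ell},\qquad s(\tau j)=s_j,\quad\nu(\tau j)=\nu(\tau)s_j/k .
\]
A type is \emph{internal} if $\nu(\tau)\ge1$. A non-internal child of an internal type is \emph{terminal}.

Start with $k\nu_0$ coordinates, each a piece of type $\emptyset$. For every internal $\tau$, split the pieces of type $\tau$ into $\nu(\tau)$ groups of $k/s(\tau)$ pieces. Each group is the core of a new word of $w(\tau)$ bits, and we say that this word has type $\tau$. The word gets $z$ new coordinates as helpers, and their $j$'th piece has type $\tau j$. Let $N$ be the total number of coordinates created.

If $i$ is a helper of a word, that word is $u(i)$. If $i$ is in the core of a word, that word is $u'(i)$. The corresponding tables $f_i,g_i$ have independent uniform entries in $\cH$. The initial coordinates have $f_i\equiv0$. A coordinate in a terminal piece gets its own $\ell$-bit word $u'(i)$, with $g_i$ the identity.

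\paragraph{The encoder.} The encoder works on one type at a time and holds a target density for each piece of that type. Consider one word of length $w$. Let $P$ be the product of the densities of its core pieces, and let $H,g(v)\in\cH^k$ collect the $H_i,g_i(v)$ of its core. For $0\le a\le z$ and $B_1,\dots,B_a\in\cH$, define
\begin{equation}\label{eq:L}
L_a(v)=2^{-w}\,P\big(H\oplus g(v)\big)\prod_{i=1}^{a}p_i\big(B_i\oplus f_i(v)\big),\qquad F_a=\sum_{v\in\{0,1\}^w}L_a(v),
\end{equation}
where $i$ ranges over the word's helpers. If a piece occupies the positions $(a,a']$, then $F_{a'}/F_a$ is a density in $(B_{a+1},\dots,B_{a'})$. This is the density passed to the recursion.

The encoder calls Algorithm~\ref{alg:sample} on type $\emptyset$ with the densities of the initial coordinates. If a denominator vanishes, it sends the all-zero message.

\begin{algorithm}[t]
\caption{\textsc{Sample}$(\tau;\text{ one density for each piece of type }\tau)$}\label{alg:sample}
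\begin{algorithmic}[1]
\If{$\tau$ is terminal}
\State Draw the values $B_i$ of each piece from its density, independently across pieces.
\State Write the words $B_i\oplus H_i$ and \Return the values $B_i$.
\EndIf
\State For each word of type $\tau$, read $H$ on its core and compute $L_0$.\label{line:H}
\For{$j=1,\dots,J$, where piece $j$ occupies $(a,a']$}
\State Call \textsc{Sample}$(\tau j;\text{ the densities }F_{a'}/F_a\text{ of all words of type }\tau)$.
\State For each word, take the returned values as $B_{a+1},\dots,B_{a'}$ and compute $L_{a'}$.
\EndFor
\State For each word, draw $V=v$ with probability $L_z(v)/F_z$ and write $V$.
\State \Return $H\oplus g(V)$ for every core.
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:sampler} is not specific to the normal distribution.

\begin{corollary}\label{cor:dms}
Fix a finite-alphabet memoryless source, a finite reproduction alphabet with a finite distortion measure, and a feasible distortion level $D$ with rate-distortion function $\mathsf R(D)>0$. For every $\eps\in(0,1/2)$, there is a code with shared randomness, rate at most $\mathsf R(D)+\eps$ and expected distortion at most $D+\eps$, in which each symbol is decoded from two words of $O(\log(1/\eps))$ bits. Its block length, randomized construction time and encoding time are $\poly(1/\eps)$.
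\end{corollary}

\begin{proof}
Let $\mathsf W$ be an optimal test channel and $\pi$ its output law. Choose a map $\phi$ from $\cH$ onto the support of $\pi$ that takes the uniform law to some $\tilde\pi$ with $|\tilde\pi-\pi|\le2^{-\ell}$ pointwise. For a source symbol $x$, let $p(h)=\mathsf W(\phi(h)\mid x)/\tilde\pi(\phi(h))$. These densities are bounded uniformly in $\ell$, and
\[
I=\mathsf R(D)\ln2+\KL(\pi\|\tilde\pi)=\mathsf R(D)\ln2+O(2^{-\ell}).
\]
Apply Theorem~\ref{thm:sampler} with $\ell=\log_2(1/\eps)+O(1)$ and output $\phi(Y_i)$.
\end{proof}

\subsection{Exact debiasing}\label{sec:debias}

Theorem~\ref{thm:sampler} samples only approximately, and any bias eventually dominates the $\nmse$ as $n$ grows. The client can estimate its own bias by simulating the encoder privately. It then sends the estimate $\Delta\in\mathbb R^d$, which is typically tiny, through a crude unbiased code.

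Split the coordinates into groups of size $q$. In each group, client-specific randomness selects a uniform index $i$ and a threshold $\Theta$ with density $(1+\theta)^{-2}$ on $(0,\infty)$. The client sends $\sigma=\operatorname{sign}(\Delta_i)\mathbf 1\{|\Delta_i|>\Theta\}$. The server sets $\widehat\Delta_i=q(1+\Theta)^2\sigma$, and uses zero for the rest of the group. For every coordinate $i$,
\begin{equation}\label{eq:debias}
\E[\widehat\Delta_i\mid\Delta]=\Delta_i,\qquad
\E[\widehat\Delta_i^2\mid\Delta]=q\int_0^{|\Delta_i|}(1+\theta)^2\,d\theta\le2q\big(|\Delta_i|+|\Delta_i|^3\big).
\end{equation}
The group's correction word holds $\sigma$ and a copy of $Y_i$, so the selected coordinate reads only this word.

\subsection{Putting it all together}\label{sec:all}

For small $\eps$, let $\ell=\lceil5\log_2(1/\eps)\rceil$, $\beta=b-3\eps$ and $\rho=\sqrt{1-4^{-\beta}}$. Let $q$ be the least power of two that is at least $(\ell+2)/\eps$. Take $(G,U)$ as in Section~\ref{sec:goals}, with this $\rho$. Partition $\mathbb R$ into intervals $\mathcal A_h$, $h\in\cH$, of equal standard normal probability, and define
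\[
R(h)=\E[U\mid U\in\mathcal A_h]/\rho,\qquad p^{\gamma}(h)=2^\ell\Pr[U\in\mathcal A_h\mid G=\gamma].
\]
Global randomness determines the code of Theorem~\ref{thm:sampler} for the random density $p^G$. It also determines a rotation $T$, which consists of two independent Randomized Hadamard Transforms (RHTs) followed by a uniform permutation. Algorithm~\ref{alg:duet} gives the rest.

\begin{algorithm}[t]
\caption{DUET}\label{alg:duet}
\begin{algorithmic}[1]
\Statex \textbf{Client with input $x$:}
\State $Z\gets\sqrt d\,Tx/\norm x$.
\State Draw $d$ private standard normals and arrange them into a vector $G$ with the same ranks as $Z$. Break ties in $Z$ by the index before the permutation.
\State Encode $p^{G_1},\dots,p^{G_d}$ in blocks of $N$ using client-specific labels $H_i$, padding the last block with fresh normals. Let $A=(R(Y_i))_{i\le d}$.
\State Repeat the encoding of $G$ another $2^\ell$ times, with fresh private labels and coins. Let $\overline A$ be the average of the resulting vectors, and set $\Delta\gets Z-\overline A$.
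\State Send $\norm x$, the words from line 3, and the correction words for $\Delta$.
\Statex \textbf{Server:}
\State For each client $c$, compute $\widehat Z_c\gets A_c+\widehat\Delta_c$ by~\eqref{eq:lookup} and Section~\ref{sec:debias}.
\State Output $T^{-1}\big(\frac1n\sum_c\norm{x_c}\widehat Z_c/\sqrt d\big)$.
\end{algorithmic}
\end{algorithm}

We prove the following guarantee in Appendix~\ref{app:nmse}.

\begin{theorem}\label{thm:main}
For every $b>0$ there is a constant $C_b$ with the following property. Let $\eps\in(0,1/2)$ and let $d\ge\eps^{-C_b}$ be a power of two. Run DUET with accuracy parameter $\eps/C_b$. Then, for every $n$ and all nonzero inputs, its estimate is unbiased and
\[
\nmse\le\frac{1+\eps}{n\,(4^b-1)} .
\]
Each client sends its norm and at most $bd$ bits, and encodes in $O(d\log d+d\,\eps^{-C_b})$ time. The server computes each $\widehat Z_c[i]$ in $O(1)$ time from at most two message words of at most $C_b\log_2(1/\eps)$ bits, whose locations do not depend on the input. Its total time is $O(nd+d\log d)$.
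\end{theorem}

With $\eps=(\log d)^{-1/C_b}$, DUET has the same asymptotic running times as QUIC-FL, and its error tends to the Shannon limit. For any fixed $\alpha\in(0,1]$, taking $\eps=d^{-\alpha/C_b}$ gives a polynomially small gap with $O(d^{1+\alpha})$ encoding time.

\subsection{Optimality}\label{sec:lower}

Consider any scheme that estimates a unit vector $x$ by $T^{-1}\widehat Z/\sqrt d$. Here $T$ is an orthogonal matrix determined by the shared randomness, and $\widehat Z$ is computed from the shared randomness and a message of $\lfloor bd\rfloor$ bits. We do not limit computation or shared randomness. Appendix~\ref{app:lower} proves the following.

\begin{theorem}\label{thm:lower}
For every $b>0$ there is a constant $C'_b$ with the following property. Suppose that such a scheme is unbiased with $\vnmse\le(1+\eps)/(4^b-1)$ on all unit vectors, where $\eps>0$ and $d\ge C'_b/\eps$.
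\begin{enumerate}
\item If each coordinate of $\widehat Z$ is computed by adaptively reading at most $t\ge1$ message bits, then $\eps\ge2^{-C'_bt}$.
\item If the message is partitioned into words of at most $w$ bits, and each coordinate reads one word, with the partition and locations fixed by the shared randomness, then $\eps\ge1/(C'_bw)$.
\end{enumerate}
\end{theorem}

The second part does not cover overlapping windows.

\section{Related Works}

\noindent\textbf{Rotation-based DME.} Feng et al.~\cite{feng} obtain an unbiased scalar scheme from one RHT, with error $(\pi\sqrt3/2+o(1))4^{-b}$ as $b\to\infty$. Ben-Basat et al.~\cite{tworht} show that two RHTs give nearly normal coordinates. Lemma~\ref{lem:rht} is a version of that fact for the empirical distribution. The correction in Section~\ref{sec:debias} is a random-threshold code of the kind studied in~\cite{jiang}. Rowan et al.~\cite{rowan} use polar codes for channel simulation and apply it to private DME.

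\smallskip
\noindent\textbf{Locally decodable compression.} The closest work is by Mazumdar, Chandar and Wornell~\cite{mcw14,mcw15}, who identified $\log(1/\eps)$ as the right order of locality for discrete sources. See also~\cite{kudekar} for lower bounds on sparse linear codes. Theorem~\ref{thm:lower}(1) is a Gaussian counterpart of these converses, and our main addition is the efficient encoder. Efficient sparse codes were known for erasure quantization~\cite{my} and for retrieval data structures, where Dietzfelbinger and Walzer~\cite{dw} also read two blocks per query. Encoding in those problems amounts to solving linear equations. QTIP~\cite{qtip} uses sliding-window trellises to decode model weights in parallel, with an encoder that is exponential in the window length.

\smallskip
\noindent\textbf{Successive cancellation.} Sampling from successive conditional laws, with nearly uniform symbols replaced by shared randomness, comes from polar source coding~\cite{arikan,ku}. The narrow transition window of a random kernel is central to~\cite{gry}. Our analysis of one word uses the ideas of soft covering and the likelihood encoder~\cite{cuff,song}, and the shrinking cascade resembles that of Tornado codes~\cite{luby}. The new steps are to move the unfinished part of each word onto fresh coordinates, which keeps the number of reads at two, and the rule~\eqref{eq:piece}, which keeps the block length polynomial.

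\appendix

\section{Analysis of Two-Read Sampling}\label{app:sampler}

This appendix proves Theorem~\ref{thm:sampler}. All constants depend only on $K$ and $I_0$.

\subsection{Constants and the size of the graph}

The \emph{information} of a random density $P$ on $\cH^s$ is $\iota=\ln P(B)$, where $B$ is drawn from $P$. We have $\E e^{\iota}=\E\int P^2$, $\E e^{-\iota}\le1$ and $\E\iota\ge0$. In particular, the information $\iota_p$ of $p$ has mean $I$ and satisfies $\E e^{|\iota_p|}\le2K$.

Let $K_1=\max\{9,2K\}$. Taylor expansion gives a constant $C_0$ such that $\E e^{|\xi|/4}\le K_1$ implies $\E e^{\lambda(\xi-\E\xi)}\le e^{C_0\lambda^2}$ for $|\lambda|\le1/8$. Let $C=\max\{1,4C_0\}$. We call a random density on $\cH^s$ \emph{regular} if its information satisfies $\E e^\iota\le K^s$ and
\begin{equation}\label{eq:regular}
\E e^{\lambda(\iota-\E\iota)}\le e^{C\lambda^2s}\qquad\text{for }|\lambda|\le1/16 .
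\end{equation}
By Cauchy--Schwarz, \eqref{eq:regular} holds whenever
\begin{equation}\label{eq:criterion}
\iota=\Sigma+\xi,\quad\text{$\Sigma$ is a sum of at most $s$ independent copies of $\iota_p$,}\quad\E e^{|\xi|/4}\le K_1 .
\end{equation}
Here $\Sigma$ and $\xi$ may be dependent. The density $p$ itself is regular.

Set $c=I_0^2/(8C)$. Fix powers of two $\kappa\le\min\{1,c/\ln(2K)\}$ and $\eta\le\sqrt\kappa/400$. Let $k$ be the least power of two with
\begin{equation}\label{eq:k}
c\eta^2k\ge20\ell .
\end{equation}
The lengths in~\eqref{eq:piece} are powers of two not exceeding $r$, and every $\nu(\tau)$ is a power of two. So all divisions in the construction are exact.

\begin{lemma}\label{lem:size}
There are at most $2\nu_0^{3/4}$ internal types, at most $2\nu_0$ words of internal types, and at most $k^2\nu_0^{3/4}$ coordinates in terminal pieces. Also, $k\nu_0\le N\le2k\nu_0$.
\end{lemma}

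\begin{proof}
Let $\theta=\sum_j(s_j/k)^{3/4}$. A helper in a piece of length $s$ contributes $k^{-1}(k/s)^{1/4}$ to $\theta$. By~\eqref{eq:piece}, summing over $r=1,2,4,\dots,\eta k/2$,
\[
\theta\le2k^{-3/4}+2\kappa^{-1/4}\sum_r\sqrt{r/k}\le2k^{-3/4}+5\kappa^{-1/4}\sqrt\eta\le\tfrac12 .
\]
The number of internal types is at most $\sum_\tau\nu(\tau)^{3/4}=\nu_0^{3/4}\sum_{m\ge0}\theta^m\le2\nu_0^{3/4}$. Each has $J\le z\le k/2$ children, and a terminal type $\tau$ contains $k\nu(\tau)<k$ coordinates. Finally, $\sum_js_j/k\le1/2$ gives $\sum_\tau\nu(\tau)\le2\nu_0$, and $N=k\nu_0+z\sum_{\tau\text{ internal}}\nu(\tau)$.
\end{proof}

\subsection{The ideal encoder}

The \emph{ideal encoder} differs from Algorithm~\ref{alg:sample} only in line~\ref{line:H}. There it draws the vector $H$ of each word from the density $F_0$, independently across words. The real encoder reads a uniform vector that it has not used before.

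\begin{lemma}\label{lem:exact}
Fix any word lengths, tables and densities $p_i$, and condition on the history before an ideal call on $\tau$. The returned pieces and the labels $Y_i$ of all helpers of words of type $\tau$ or its descendants are mutually independent. Each piece has its input density, and each such $Y_i$ has density $p_i$. If $\tau$ is internal, the triples $(V,H,B)$ of its words are independent, each with joint density $L_z$ (with counting measure for $V$).
\end{lemma}

\begin{proof}
We use induction from the terminal types, where the claim is immediate. Let $\tau$ be internal. By induction, the call on $\tau j$ returns independent samples from the densities $F_{a'}/F_a$. The helper labels produced within that call have a fixed product law, independent of the history and of the returned values. Later steps use only the returned values. These labels are therefore independent across calls and independent of all the triples $(V,H,B)$ of type $\tau$.

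The triples are generated independently across words, each with density
\[
F_0\cdot\prod_{\text{pieces }(a,a']}\frac{F_{a'}}{F_a}\cdot\frac{L_z(v)}{F_z}=L_z(v).
\]
For each $v$, XOR with $g(v)$ and the $f_i(v)$ preserves the uniform measure. Hence, by~\eqref{eq:L}, $V$ is uniform, $H\oplus g(V)$ has density $P$, each $Y_i=B_i\oplus f_i(V)$ has density $p_i$, and all of these are independent.
\end{proof}

At the root, the lemma says that the ideal encoder gives $Y$ exactly the law $p_1\otimes\dots\otimes p_N$.

Now let the tables and the $p_i$ be random. The \emph{data} of a word are its core tables $g_i$ and the tables $f_i$ and densities $p_i$ of its helpers. The data of the words of type $\tau$ are not accessed before the call on $\tau$, so they are independent of its inputs.

We claim that the input densities of each ideal call are i.i.d. This holds at the root. If it holds for $\tau$, then the inputs and data of different words of type $\tau$ are i.i.d. By Lemma~\ref{lem:exact}, this remains true when each word's triple $(V,H,B)$ is included. So the densities passed to $\tau j$ are i.i.d., which proves the claim. Their law depends only on the word lengths of $\tau$ and its ancestors.

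Let $\mu(\tau)$ be the mean information of an input density of $\tau$. We call the length $w(\tau)$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
\Big|\,w(\tau)\ln2-\frac{k}{s(\tau)}\mu(\tau)-\frac z2I\,\Big|\le1 .
\end{equation}

\subsection{One word}

The next lemma shows that fluctuations do not accumulate: the constant in~\eqref{eq:regular} is the same for a type and for its children.

\begin{lemma}\label{lem:word}
Let $\tau$ be internal, with regular input densities and a balanced length. Then, for the ideal encoder:
\begin{enumerate}
\item The input densities of every $\tau j$ are regular.
\item For each word of type $\tau$, $\E\,\TV(F_0,\mathrm{uniform})\le3e^{-10\ell}$.
\item $w(\tau)\ln2\le\frac{k}{s(\tau)}\mu(\tau)+zI-\sum_j\mu(\tau j)+O(e^{-20\ell})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exact}, we may generate one word as follows. Draw its input densities and data. Independently of the tables, draw a uniform $V$, a vector $X$ from $P$, and labels $Y_i$ from $p_i$. Then put $H=X\oplus g(V)$ and $B_i=Y_i\oplus f_i(V)$. Given the densities and tables, $F_a$ is the density of $(H,B_1,\dots,B_a)$. Outside an integral, $F_a$ denotes its value at the sampled point.

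\smallskip\noindent\emph{The planted term.} We have $L_a(V)=e^{S_a}$, where
\[
S_a=\ln P(X)+\sum_{i\le a}\ln p_i(Y_i)-w(\tau)\ln2 .
\]
Up to a constant, $S_a$ is a sum of independent informations of regular densities, of total length at most $2k$. By~\eqref{eq:balanced}, its mean is within $1$ of $(a-z/2)I$. For $0\le r\le\eta k$, let $\lambda_r=rI_0/(4Ck)\le1/16$. Then~\eqref{eq:regular} gives
\begin{equation}\label{eq:chernoff}
\max\big\{\E e^{\lambda_rS_{z/2-r}},\ \E e^{-\lambda_rS_{z/2+r}}\big\}\le e^{1-\lambda_rrI_0+2Ck\lambda_r^2}=e^{1-cr^2/k}=:\delta_r .
\end{equation}

\smallskip\noindent\emph{The other terms.} Let $\mathcal F$ be generated by the densities, by $V,X$ and the $Y_i$, and by the table entries at $V$. The table entries at each $v\ne V$ are independent and uniform given $\mathcal F$, so $\E[L_a(v)\mid\mathcal F]=2^{-w(\tau)}$. Thus
\begin{equation}\label{eq:rest}
F_a\ge e^{S_a},\qquad\E[F_a-e^{S_a}\mid\mathcal F]\le1 .
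\end{equation}

\smallskip\noindent\emph{Left of the midpoint.} Let $a=z/2-r$. For $y>0$ we have $(1+y)^{-1/2}\ge1-\min\{1,y\}\ge1-y^{\lambda_r}$. By Jensen's inequality, \eqref{eq:rest} and~\eqref{eq:chernoff},
\[
\E\int\sqrt{F_a}=\E F_a^{-1/2}\ge\E(1+e^{S_a})^{-1/2}\ge1-\delta_r .
\]
Equivalently,
\begin{equation}\label{eq:hellinger}
\E\int(\sqrt{F_a}-1)^2\le2\delta_r .
\end{equation}
Since $y\le4(\sqrt y-1)^2$ for $y\notin[1/4,4]$, it follows that
\begin{equation}\label{eq:left}
\Pr\big[\,|\ln F_a|>\ln4\,\big]\le8\delta_r .
\end{equation}

\smallskip\noindent\emph{Right of the midpoint.} Let $a=z/2+r$. By~\eqref{eq:rest}, Markov's inequality and~\eqref{eq:chernoff},
\begin{equation}\label{eq:right}
\Pr\big[\ln F_a-S_a\notin[0,\ln2]\big]\le\E\min\{1,e^{-S_a}\}\le\delta_r .
\end{equation}

\smallskip\noindent\emph{Part 1.} Consider a piece $(a,a']$ of length $s$. Its information is $\iota=\ln F_{a'}-\ln F_a$. Its density is a mixture of translates of $\prod_{a<i\le a'}p_i$, so convexity gives $\E e^\iota\le\E\prod_i\int p_i^2\le K^s$. Hence $\E e^{|\iota|}\le K^s+1\le(2K)^s$. If $s=1$, then~\eqref{eq:criterion} holds with $\Sigma=0$.

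If $s>1$, then $s=\kappa r^2/k$ for some $r$, and both $a$ and $a'$ are at distance at least $r$ from $z/2$, on the same side. Our choice of $\kappa$ gives $\delta_r\le e(2K)^{-s}$. Let $\Sigma=0$ if the piece is on the left and $\Sigma=S_{a'}-S_a$ if it is on the right. Put $\xi=\iota-\Sigma$. Applying~\eqref{eq:left} or~\eqref{eq:right} at both endpoints gives
\[
\Pr[|\xi|>3]\le16e(2K)^{-s}.
\]
We also have $\E e^{|\Sigma|}\le(2K)^s$, so $\E e^{|\xi|/2}\le(2K)^s$ by Cauchy--Schwarz. A second application of Cauchy--Schwarz gives
\[
\E e^{|\xi|/4}\le e^{3/4}+\big(\Pr[|\xi|>3]\cdot\E e^{|\xi|/2}\big)^{1/2}\le e^{3/4}+4\sqrt e<9 .
\]
So~\eqref{eq:criterion} holds again.

\smallskip\noindent\emph{Part 2.} Cauchy--Schwarz gives $\TV(F_0,\mathrm{uniform})^2\le\int(\sqrt{F_0}-1)^2$. Apply~\eqref{eq:hellinger} with $r=\eta k$, for which $\delta_r\le e^{1-20\ell}$ by~\eqref{eq:k}.

\smallskip\noindent\emph{Part 3.} Let $\lambda=\lambda_{\eta k}$, a positive constant. The informations of the pieces telescope, and $\E\ln F_0\ge0$. By Jensen's inequality, \eqref{eq:rest} and the bound $\ln(1+y)\le y^\lambda/\lambda$,
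\[
\sum_j\mu(\tau j)\le\E\ln F_z\le\E S_z+\E\ln(1+e^{-S_z})\le\E S_z+\delta_{\eta k}/\lambda .
\]
It remains to substitute $\E S_z=\frac{k}{s(\tau)}\mu(\tau)+zI-w(\tau)\ln2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampler}}

Suppose first that all lengths are balanced. By Lemma~\ref{lem:word}(1) and induction, all input densities are regular. Jensen's inequality gives $\mu(\tau)\le s(\tau)\ln K$, so $w(\tau)=O(k)=O(\ell)$.

\paragraph{Length.} Multiply Lemma~\ref{lem:word}(3) by $\nu(\tau)$ and sum over internal types. Since $\nu(\tau j)k/s(\tau j)=\nu(\tau)$, the $\mu$-terms of all internal types except the root cancel. Those of terminal types are nonpositive, and $\mu(\emptyset)=I$. Therefore
\[
\ln2\sum_{\tau\text{ internal}}\nu(\tau)w(\tau)\le NI+O(\nu_0e^{-20\ell}).
\]
By Lemma~\ref{lem:size}, the terminal words take at most $\ell k^2\nu_0^{3/4}\le\ell k2^{-2\ell}N$ bits. For large $\ell$, the total is at most $(\beta+2^{-\ell})N$.

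\paragraph{Accuracy.} Given the code and the $p_i$, run the real and ideal encoders together. While they agree, couple each draw of $H$ maximally and use the same coins for all other steps. The probability that they first disagree at a given word is at most the ideal expectation of $\TV(F_0,\mathrm{uniform})$ for that word. After averaging over the tables and the $p_i$, they disagree with probability at most $2\nu_0\cdot3e^{-10\ell}\le2^{-\ell-1}$.

\paragraph{Encoding time.} Each word keeps an array $L_a$ of $2^{O(\ell)}$ numbers. A density $F_{a'}/F_a$ is an explicit mixture of $2^{O(\ell)}$ product densities, with weights $L_a(v)/F_a$. It can be evaluated at a point, or sampled, in time $2^{O(\ell)}$ without further recursion. Computing $L_0$ takes $2^{O(\ell)}$ such evaluations. Both encoders thus take $2^{O(\ell)}$ time per word, and $2^{O(\ell)}$ time in total.

\paragraph{Finding balanced lengths.} Fix the lengths in the order in which the calls begin. Suppose that all earlier lengths are balanced. The target $\frac{k}{s(\tau)}\mu(\tau)+\frac z2I$ lies in $[0,2k\ln K]$. It is the mean of a sum of independent informations, whose variance is $O(k)$ by~\eqref{eq:regular}. We can sample this sum by running the ideal encoder on fresh data until the call on $\tau$ begins, then drawing from $k/s(\tau)$ of its inputs and from $z/2$ fresh copies of $p$.

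Average $O(k2^{7\ell})$ such samples, clip the result to $[0,2k\ln K]$, and round it to the nearest multiple of $\ln2$. Take this value as $w(\tau)\ln2$. The length is balanced if the average is within $1/2$ of its mean. There are at most $2^{6\ell+1}$ internal types, so by Chebyshev's inequality all lengths are balanced with probability at least $1-2^{-\ell-1}$.

If the resulting message exceeds the length bound, which requires a failure, set every $w(\tau)$ to zero. Finally, draw the tables independently. Properties 1--3 now always hold, and failures add at most $2^{-\ell-1}$ to the expected total variation distance. \qed

\section{DUET's $\nmse$ Proof}\label{app:nmse}

An RHT is a map $\mathsf H\mathsf D$, where $\mathsf H$ is the orthonormal Hadamard matrix and $\mathsf D$ is diagonal with independent uniform signs. We use two standard facts about a vector $\zeta$ of such signs.
\begin{itemize}
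\item If $\norm y=1$ and $\varphi$ is $1$-Lipschitz, then $\E\varphi(\langle\zeta,y\rangle)$ is within $\sum_j|y_j|^3\le\norm y_\infty$ of the standard normal mean of $\varphi$~\cite{goldstein}.
\item A convex $L$-Lipschitz function of $\zeta$ has variance at most $4L^2$. This is the convex Poincar\'e inequality~\cite[Chapter~3]{blm}.
\end{itemize}

\begin{lemma}\label{lem:rht}
For every input, the vector $G$ in Algorithm~\ref{alg:duet} has law $\cN(0,I_d)$ and is independent of the code. Moreover, $\E Z_i^4\le3$ for all $i$, and $\frac1d\E\norm{Z-G}^2=O(d^{-1/24})$.
\end{lemma}

\begin{proof}
The final permutation makes the ranks of $Z$ uniformly random, and they are independent of the private normals. This gives the first claim.

Let $y$ be the normalized input after the first RHT. A random signed sum whose coefficient vector has unit norm has fourth moment at most $3$. Hence $\E Z_i^4\le3$ and $\E\norm y_\infty^4\le3/d$.

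Condition on $y$, and let $\Psi(t)=\frac1d\sum_i(Z_i-t)_+$. This is a convex $\norm y_\infty$-Lipschitz function of the signs of the second RHT. By the two facts above, its expected distance from the standard normal mean of $(\cdot-t)_+$ is at most $3\norm y_\infty$. Averaged over $y$, this is $O(d^{-1/4})$.

Let $E_Z(t)$ be the fraction of coordinates of $Z$ that exceed $t$, and define $E_G$ in the same way. For $h>0$,
\[
\frac{\Psi(t)-\Psi(t+h)}h\le E_Z(t)\le\frac{\Psi(t-h)-\Psi(t)}h .
\]
Taking $h=d^{-1/8}$ shows that the expected distance of $E_Z(t)$ from the normal tail probability is $O(d^{-1/8})$. For $E_G(t)$ it is $O(d^{-1/2})$. Chebyshev's inequality also gives $\E|E_Z(t)-E_G(t)|\le2/t^2$. Since $Z$ and $G$ have the same ranks,
\[
\frac1d\E\norm{Z-G}_1=\int_{-\infty}^{\infty}\E|E_Z(t)-E_G(t)|\,dt=O(d^{-1/16}).
\]
Apply H\"older's inequality $\E\xi^2\le(\E|\xi|)^{2/3}(\E\xi^4)^{1/3}$ to a uniformly chosen coordinate $\xi$ of $Z-G$.
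\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may depend on $b$. We analyze DUET with a small accuracy parameter $\eps$ and prove the error bound with $1+O(\eps)$. Rescaling $\eps$ and choosing $C_b$ large then gives the theorem.

\smallskip\noindent\emph{The sampler applies.} For the scalar pair $(G,U)$, let $Y^*$ be the label of the interval containing $U$. It is uniform, so $I$ is the mutual information of $G$ and $Y^*$. This is at most that of $G$ and $U$, which is $\beta\ln2$. It is at least that of $G$ and the sign of $U$, which is bounded away from zero for $\beta\in[b/2,b]$.

The value $p^\gamma(h)$ is the average over $\mathcal A_h$, under the standard normal law, of the density ratio between $\cN(\rho\gamma,1-\rho^2)$ and $\cN(0,1)$. Jensen's inequality and a Gaussian integral give $\E\int(p^G)^2\le1/(1-\rho^2)\le4^b$. So Theorem~\ref{thm:sampler} applies with constants depending only on $b$.

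\smallskip\noindent\emph{Resources.} Take $d$ to be at least $\eps^{-120}$, $q$, $bN/\eps$ and the construction time, all of which are $\poly(1/\eps)$. The number of bits sent is at most
\[
(d+N)(\beta+2^{-\ell})+(\ell+2)d/q\le(d+N)(b-2\eps)+\eps d\le bd .
\]
Rotating and sorting take $O(d\log d)$ time, and the $2^\ell+1$ encodings take $d\,2^{O(\ell)}$ time. The claims about the server follow from~\eqref{eq:lookup} and Section~\ref{sec:debias}.

\smallskip\noindent\emph{Unbiasedness.} Let $\mathcal G$ be generated by the global randomness and $G$, including its padding. Put $\mathbf a=\E[A\mid\mathcal G]$. Also $\E[\overline A\mid\mathcal G]=\mathbf a$, so~\eqref{eq:debias} gives $\E[\widehat Z\mid\mathcal G]=Z$. In the decomposition
\[
\widehat Z-Z=(A-\mathbf a)-(\overline A-\mathbf a)+(\widehat\Delta-\Delta),
\]
the three terms are uncorrelated. Since $\E\norm{A-\mathbf a}^2\le\E\norm{A-G}^2$,
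\begin{equation}\label{eq:split}
\E\norm{\widehat Z-Z}^2\le(1+2^{-\ell})\,\E\norm{A-G}^2+\E\norm{\widehat\Delta}^2 .
\end{equation}

\smallskip\noindent\emph{The main term.} The bounded intervals $\mathcal A_h$ have total length $O(\sqrt\ell)$, and $\E[U^2\mid U\in\mathcal A_h]=O(\ell)$ for every $h$. Thus $\max_h|R(h)|=O(\sqrt\ell)$ and $\E(R(Y^*)-U/\rho)^2=O(\ell2^{-\ell})$.

By Lemma~\ref{lem:rht} and Theorem~\ref{thm:sampler}(4), we can couple each $Y_i$ with a variable $U_i$ that has law $\cN(\rho G_i,1-\rho^2)$ given $\mathcal G$, so that $\Pr[U_i\notin\mathcal A_{Y_i}]\le2^{-\ell}$. Hence $A_i=U_i/\rho+e_i$ with $\E e_i^2=O(\ell\eps^5)$. It follows that
\[
\E(A_i-G_i)^2\le\frac1{4^\beta-1}+O(\eps),\qquad\E(\mathbf a_i-G_i)^2=O(\ell\eps^5).
\]

\smallskip\noindent\emph{The correction.} Write $\Delta=(Z-G)+(G-\mathbf a)+(\mathbf a-\overline A)$. Each term has mean square $O(\ell\eps^5)$ per coordinate. For a uniform index $i$, we thus have $\E\Delta_i^2=O(\ell\eps^5)$. We also have $\E\Delta_i^4=O(\ell^2)$, because $\Delta=Z-\overline A$. By~\eqref{eq:debias} and Cauchy--Schwarz,
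\[
\frac1d\E\norm{\widehat\Delta}^2\le2q\,(\E\Delta_i^2)^{1/2}\big(1+(\E\Delta_i^4)^{1/2}\big)=O(\ell^{5/2}\eps^{3/2})=O(\eps).
\]

Substituting into~\eqref{eq:split} gives $\vnmse\le(1+O(\eps))/(4^b-1)$ for every input. Given the global randomness, the errors of different clients are independent and have mean zero. The $\nmse$ is therefore at most this bound divided by $n$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

This appendix proves Theorem~\ref{thm:lower}. Constants may depend on $b$. We may assume that $\eps\le1$, so that $d\ge C'_b$ is large. Let $m=\lfloor bd\rfloor$, $D_0=4^{-b}$ and $v=(1+\eps)/(4^b-1)$.

\paragraph{Reduction to a Gaussian source.} Draw $X\sim\cN(0,I_d)$, run the scheme on $X/\norm X$, and put $G=TX$. Then $G\sim\cN(0,I_d)$ is independent of the shared randomness. Unbiasedness gives $\E\langle G,\widehat Z\rangle=\sqrt d\,\E\norm X$ and $\E\norm{\widehat Z}^2\le d(1+v)$. Since $(\E\norm X)^2\ge d-1$, the best constant $\alpha$ satisfies
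\[
\frac1d\E\norm{G-\alpha\widehat Z}^2\le1-\frac{1-1/d}{1+v}\le\min\{1,\ D_0(1+\eps)+1/d\}.
\]
Fix a value of the shared randomness for which this bound holds. We obtain a deterministic decoder $y=\alpha\widehat Z:\{0,1\}^m\to\mathbb R^d$. Replace the encoder by the map that sends $G$ to the lexicographically first message $M$ minimizing $\norm{G-y(M)}$. The resulting distortion $D$ per coordinate obeys the same bound.

Let $\mathbb P$ be the law of $(G,M)$. Let $\mathbb Q$ be the law under which $M$ is uniform and $G=y(M)+W$, with independent $W\sim\cN(0,D_0I_d)$. A direct computation gives
\begin{equation}\label{eq:KL}
\KL(\mathbb P\|\mathbb Q)=m\ln2+\frac d2\ln D_0+\frac d2\Big(\frac D{D_0}-1\Big)\le\frac{\eps d}2+O(1).
\end{equation}

\paragraph{Part 1.} Write $M^j$ for $M$ with bit $j$ flipped. Call bit $j$ \emph{preferable} if $M_j=1$ and $\norm{G-y(M^j)}\le\norm{G-y(M)}$. Let $\mathcal E$ be the event that no bit is preferable and $\norm{y(M)}^2\le8d$. Under $\mathbb P$, no bit is ever preferable and $\E\norm{y(M)}^2\le4d$, so $\mathbb P(\mathcal E)\ge1/2$. We will show that
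\begin{equation}\label{eq:Q}
\mathbb Q(\mathcal E)\le\exp\big(-d\,2^{-O(t)}\big).
\end{equation}
This suffices, because $\KL(\mathbb P\|\mathbb Q)\ge\frac12\ln(1/\mathbb Q(\mathcal E))-\ln2$, while~\eqref{eq:KL} is $O(\eps d)$.

Each $y_i$ is computed by a decision tree that mentions fewer than $2^t$ bits. Call a bit \emph{light} if at most $\Lambda=2^{t+1}d/m$ trees mention it. There are $m'\ge m/2$ light bits. From now on, work under $\mathbb Q$ and condition on any values of the other bits.

Let $E_j(M)$ be the sum of $y_i(M)^2$ over the coordinates that read bit $j$ on message $M$, and put $E^*=128td/m$. Let $N_1$ count the light bits with $E_j(M)>E^*$, and let $N_2$ count the preferable light bits. Since $\sum_jE_j(M)\le t\norm{y(M)}^2$, the event $\mathcal E$ implies $N_1\le m/16\le m'/8$ and $N_2=0$.

If $\E N_1\ge m'/4$, then on $\mathcal E$ the count $N_1$ is at least $m'/8$ below its mean.

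Otherwise, let $\mathcal B_j$ be the event that both $E_j(M)$ and $E_j(M^j)$ are at most $E^*$. Flipping a light bit preserves the law of $M$, so $\sum_{j\text{ light}}\Pr[\mathcal B_j]\ge m'/2$. The event $\mathcal B_j$ does not depend on $M_j$. The same coordinates read bit $j$ on $M$ and on $M^j$, and no other coordinate changes. Hence on $\mathcal B_j$, the vector $\chi_j=y(M^j)-y(M)$ satisfies $\norm{\chi_j}^2\le4E^*$. Bit $j$ is preferable exactly when $M_j=1$ and $\langle W,\chi_j\rangle\ge\norm{\chi_j}^2/2$. Therefore
\[
\E N_2\ge\frac{m'}4\Pr\Big[\cN(0,1)\ge\sqrt{E^*/D_0}\Big]\ge d\,2^{-O(t)} .
\]

In both cases, $\mathcal E$ forces one of the counts to be at least $d\,2^{-O(t)}$ below its mean. Both counts are functions of at most $m+d$ independent variables, namely the light bits and the coordinates of $W$. Changing one coordinate of $W$ affects at most $2^t$ summands, and changing one light bit affects at most $1+\Lambda2^t$ summands. McDiarmid's inequality~\cite[Chapter~6]{blm} states that a function of $r$ independent variables with differences bounded by $L$ falls $a$ below its mean with probability at most $e^{-2a^2/(rL^2)}$. It gives~\eqref{eq:Q} for every value of the other bits, and hence also without conditioning.

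\paragraph{Part 2.} Each word is now chosen from the coordinates that read it, so $\mathbb P$ and $\mathbb Q$ are both products over the words. There are at least $m/w$ nonempty words. By~\eqref{eq:KL}, it suffices to show that each contributes $\Omega(1)$ to the relative entropy.

A word that no coordinate reads is constant under $\mathbb P$ and contributes at least $\ln2$. For any other word, restrict $\mathbb P$ and $\mathbb Q$ to that word and its coordinates. Let $S$ be the logarithm of the ratio between the $\mathbb Q$-density of $(G,M)$ and the standard normal density of $G$. At every point, the $\mathbb P$-density is either $0$ or $e^{-S}$ times the $\mathbb Q$-density. So for $a>0$,
\[
2\TV(\mathbb P,\mathbb Q)\ge(1-e^{-a})\,\mathbb Q(|S|>a).
\]
Under $\mathbb Q$, condition on $M$ and on all but one noise coordinate $W_i$. Then $S$ is a quadratic polynomial in the standard normal variable $W_i/\sqrt{D_0}$, with leading coefficient $-(1-D_0)/2$. The set where such a polynomial lies in $[-a,a]$ has length $O(\sqrt a)$. Hence $\mathbb Q(|S|>a)\ge1/2$ for a small constant $a$. Pinsker's inequality now gives a contribution of $\Omega(1)$. \qed

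\end{document}
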